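\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp bounds on the identifiability lost by centering and pre-smoothing in penalized function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centering each curve of a functional covariate puts the constants into the kernel of its covariance. This makes a penalized function-on-function regression non-identifiable when constants are unpenalized. If the centered curves are then truncated to their leading empirical principal components, non-constant unpenalized functions can enter the kernel as well. We determine how large this additional loss can be, given only a bound $r<1$ on the ratio of the uncentered eigenvalues at the truncation points. We characterize all possible principal angles between the retained uncentered components and the discarded centered components, by one inequality for the largest eigenvalue of an explicit matrix. This gives the best possible lower bound on the kernel overlap diagnostic of Scheipl and Greven before centering, given that $d$ non-constant directions are lost after it. The bound is $1-r$ for $d=1$, and it is $d-r$ for all $d$ if $r\le0.95$. For fixed $d$ it tends to zero as $r\to1$, and we find the rate and its constant. If the dimension of the penalty null-space is unrestricted, a covariate that passes the diagnostic can lose $(1+o(1))L/(2\log L)$ directions and no more, where $L=-\log(1-r)$. The matching examples need enough grid points and at least as many retained components as unpenalized directions.
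\end{abstract}

\section{Introduction}

A roughness penalty can compensate for a functional covariate of low rank, but only in the directions that it penalizes. \citet{SG} made this precise for function-on-function regression: the penalized estimate is unique exactly when no non-zero unpenalized function lies in the kernel of the covariate's empirical covariance. They proposed a numerical measure of the overlap of these two spaces, with a warning level of $0.95$. They also singled out two pre-processing steps as hazards. Pre-smoothing by truncation to a few functional principal components (FPCs) enlarges the kernel, and curve-wise centering puts the constants into it.

Their case study combines the two steps, and the fit with a second order penalty shows a spurious linear trend as well as the expected offset. The authors remark on this, because nothing linear had been removed from the curves. They report that the overlap of the function $s\mapsto s$ with the kernel rises from $0.11$ to $0.77$ under centering. That function has a large constant component, so these two numbers do not isolate a loss of non-constant directions. They do raise a general question. Centering removes one dimension. How many can it cost when truncation follows, and what does a good diagnostic value for the uncentered curves guarantee?

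We answer this question for truncation to eigenvectors of the empirical covariance and for penalties that leave constants unpenalized. Suppose that $M$ components are retained with or without centering, and that the uncentered eigenvalues satisfy $\nu_{M+1}\le r\nu_M$ with $r<1$. Our main result describes exactly which principal angles can occur between the retained uncentered FPCs and the discarded centered FPCs. From it we obtain a threshold $\omega^*_d(r)$. A loss of $d$ non-constant unpenalized directions requires an overlap of at least $\omega^*_d(r)$ before centering. If $M$ is at least the dimension of the null-space and the grid is large enough, examples come arbitrarily close to this threshold. It satisfies
\[
\omega^*_d(r)=d-r\quad(r\le0.95),\qquad
\omega^*_d(r)\sim4(2d-1)\Big(\frac{1-r}{4}\Big)^{1/(2d-1)}\quad(r\to1,\ d\text{ fixed}).
\]
Thus the linear function can be lost completely at ordinary eigenvalue ratios. When the ratio is close to one, an entire null-space of any given dimension can be lost, starting from an arbitrarily small overlap. The results also give a best possible form, in terms of $r$, of the advice of \citet{SG} to retain sufficiently many components.

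The effect of centering on principal components has been studied through interlacing and comparisons of eigenvectors, for example by \citet{CJ} and \citet{Hon}. The bounds of \citet{DK} and \citet{YWS} involve the size of the change in the covariance. For centering this can be as large as the leading eigenvalue, so they give no information in terms of $r$ alone. It is known in operator theory that a perturbation of rank one can move a spectral subspace in many directions; see \citet{Pus} and \citet{Ueb}, who develop an example of Kre\u{\i}n. The closest quantitative result that we know is due to \citet{BT}; see also \citet{FH}. It bounds each ratio of two singular values of the solution of a Sylvester equation by a Zolotarev number, and it applies to the cosines of our angles. Such inequalities are necessary conditions on pairs of angles. Our condition involves all angles together and is also sufficient, which is what sharp thresholds require. Its proof borrows two ideas. One is to solve a Lyapunov equation for its coefficient matrix, as in the balanced realizations of \citet{Ober} and in \citet{MPT}. The other is the optimal diagonal scaling of \citet{Bauer}.

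Section~\ref{sec:model} defines the model and the two pre-processing protocols. Section~\ref{sec:ident} states the results and their practical consequences, and Section~\ref{sec:example} gives a small example. The propositions are proved in the appendix.

\section{Model and Data Structure}\label{sec:model}

Consider the model
\[
Y_i(t)=\int X_i(s)\beta(s,t)\,ds+\eps_{it},\qquad i=1,\dots,N,
\]
with covariates observed on a common grid of $S$ points with equal quadrature weights. We identify functions of $s$ with vectors in $\R^S$. The rows of $X\in\R^{N\times S}$ are the curves, with the mean function subtracted. Their covariance $K=X\T X/N$ has eigenvalues $\nu_1\ge\dots\ge\nu_S\ge0$. Every positive semi-definite matrix of rank less than $N$ arises in this way, so we describe examples through $K$.

We write $\Pi_{\cU}$ for the orthogonal projection onto a subspace $\cU$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $\preceq$ is the semi-definite order.

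The surface $\beta$ is estimated by penalized least squares in a tensor product basis. We assume marginal basis matrices of full column rank, singular marginal penalty matrices and positive smoothing parameters. Let $\cP\subset\R^S$ be the space of unpenalized functions of $s$. We assume that it has dimension $m\ge2$ and contains the unit constant vector $e$, and we put $\cP_0=\cP\cap e^\perp$. For a second order penalty, $m=2$ and $\cP_0$ is spanned by the centered linear function.

By Proposition~3.4 of \citet{SG}, the estimate is unique if and only if $\cP$ meets the kernel of the covariance of the processed curves only in $0$. If $u$ lies in this intersection and $v$ is an unpenalized function of $t$, then adding $u(s)v(t)$ to the surface changes neither the fit nor the penalty.

Fix $1\le M\le M'\le S-2$ and put $C=I-ee\T$. We compare two protocols.
\begin{enumerate}
\item \emph{Pre-smoothing alone.} The curves are projected onto the span $\cV$ of $M$ leading eigenvectors of $K$. If $\nu_M>0$, the resulting kernel is $\cV^\perp$.
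\item \emph{Centering, then pre-smoothing.} Let $K^c$ be the restriction of $CKC$ to $e^\perp$. The centered curves are projected onto $M'$ leading eigenvectors of $K^c$. Let $\cW\subset e^\perp$ be the span of the discarded eigenvectors, where those with eigenvalue zero always count as discarded. The resulting kernel is $\spn(e)\oplus\cW$.
\end{enumerate}
We say that there are \emph{no ties} if the last retained eigenvalue exceeds the next one in both protocols. Otherwise ties may be broken in any way. Allowing $M'>M$ lets us ask whether additional components can make up for centering.

The overlap measures of \citet{SG} for the two protocols are
\[
\omega=\tr\{\Pi_{\cP}(I-\Pi_{\cV})\},\qquad
\omega'=1+\tr(\Pi_{\cP_0}\Pi_{\cW}).
\]
If $\omega<1$, the estimate under the first protocol is unique. Under the second protocol the constant is always lost, and the number of \emph{further lost directions} is
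\[
\delta=\dim(\cP_0\cap\cW).
\]
If $\delta=0$, the constraint $\beta(\cdot,t)\perp e$ for all $t$ restores uniqueness. If $\delta>0$, even the variation of $\beta$ along $s$ is not determined.

For $0<r<1$ put
\[
\cK_r=\{K\succeq0:\ \nu_M>0,\ \nu_{M'+1}\le r\nu_M\},\qquad
\kappa=\frac{1+\sqrt r}{1-\sqrt r}.
\]
Membership in $\cK_r$ depends only on the eigenvalues of the uncentered covariance.

\section{Identifiability after Centering}\label{sec:ident}

We first describe the relative position of $\cV$ and $\cW$, which does not involve the penalty. We then turn to the kernel overlap.

\subsection{Angles between retained and discarded components}

Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the non-zero singular values of $\Pi_{\cV}\Pi_{\cW}$, that is, the non-zero cosines of the principal angles between $\cV$ and $\cW$. We call $\sigma=(\sigma_1,\dots,\sigma_n)$ the \emph{loss profile}. It is empty exactly when the constant and the retained centered FPCs together span a space containing $\cV$. An entry close to one marks a direction that the first protocol almost fully retains and the second discards.

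For $1>\sigma_1>\dots>\sigma_n>0$ define
\begin{equation}\label{eq:R}
p_i=\sqrt{\frac{1+\sigma_i}{1-\sigma_i}}\;\prod_{j\ne i}\frac{\sigma_i+\sigma_j}{|\sigma_i-\sigma_j|},
\qquad
R(\sigma)=\left[\frac{2\sqrt{\sigma_i\sigma_j\,p_ip_j}}{\sigma_i+\sigma_j}\right]_{i,j=1}^n,
\end{equation}
and let $\varrho(\sigma)$ be the largest eigenvalue of $R(\sigma)$. Let $\cA_r$ consist of the empty vector and of all such strictly decreasing vectors, of any length, that satisfy
\begin{equation}\label{eq:adm}
\varrho(\sigma)^2\le\kappa .
\end{equation}

\begin{proposition}\label{prop:profile}
Let $0<r<1$.
\begin{enumerate}
\item[a)] The loss profile of every $K\in\cK_r$ belongs to $\cA_r$.
\item[b)] Let $\sigma\in\cA_r$ have length $n$, where $1\le n\le\min(M,\,S-M'-1)$. Then $\sigma$ is the loss profile of some $K\in\cK_r$, with ties suitably broken. If \eqref{eq:adm} is strict, $K$ can be chosen with no ties.
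\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:profile}. \end{proof}

When there are no ties, $M$ and $S-M'-1$ are the dimensions of $\cV$ and $\cW$, so the restriction on $n$ is unavoidable. Since $\varrho(\sigma)\ge R_{11}=p_1$, part a) implies
\begin{equation}\label{eq:budget}
\artanh\sigma_1+2\sum_{j\ge2}\artanh(\sigma_j/\sigma_1)\le\artanh\sqrt r .
\end{equation}
In particular $\sigma_1\le\sqrt r$, and equality forces $n=1$. This trade-off between the size of the first cosine and the presence of others cannot be seen from bounds on the ratios $\sigma_j/\sigma_i$.

\subsection{Thresholds for the kernel overlap}

\subsubsection*{Complete loss of directions}

For $d\ge1$ define
\[
\omega^*_d(r)=\inf\Big\{d-\sum_i\sigma_i^2:\ \sigma\in\cA_r\text{ has length at most }d\Big\}.
\]
This number does not depend on $S$, $M$, $M'$ or the penalty.

\begin{proposition}\label{prop:threshold}
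Let $0<r<1$ and $1\le d<m$.
\begin{enumerate}
\item[a)] If $K\in\cK_r$ and $\delta\ge d$, then $\omega\ge\omega^*_d(r)$.
\item[b)] Suppose that $M\ge m$ and $S\ge M'+d+1$. For every null-space $\cP\ni e$ of dimension $m$ and every $\eps>0$, there is a $K\in\cK_r$ with no ties for which $\delta=d$ and $\omega\le\omega^*_d(r)+\eps$. It can be chosen so that, in each protocol, the retained components explain a fraction at least $1-\eps$ of the variance of the curves being truncated.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:threshold}. \end{proof}

The next result evaluates the threshold.

\begin{proposition}\label{prop:value}
Let $0<r<1$ and $d\ge1$.
\begin{enumerate}
\item[a)] If $d=1$ or $r\le0.95$, then $\omega^*_d(r)=d-r$.
\item[b)] Put $q=\kappa^{-1/(2d-1)}$. If $q\le1/100$, then
\[
4(2d-1)\,(1-10\sqrt q)\,q^{1/(1-8\sqrt q)}\;\le\;\omega^*_d(r)\;\le\;4(2d-1)\,q .
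\]
In particular, $\omega^*_d(r)=(1+o(1))\,4(2d-1)q$ as $q\to0$, uniformly in $d$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:value}. \end{proof}

The lower bound for $d=1$ also follows from a Rayleigh quotient. The joint condition \eqref{eq:adm} is needed for $d\ge2$. Some restriction on $r$ is necessary in a). For $\sigma=(0.96,\,0.3)$ we have $\varrho(\sigma)\le p_1+p_2<16$, so $\sigma\in\cA_r$ for all $r\ge0.99$. As $\sigma_1^2+\sigma_2^2>1$, this gives $\omega^*_2(r)<1<2-r$.

Because $\kappa\sim4/(1-r)$ as $r\to1$, part b) gives the rate stated in the introduction. Taking $d=m-1$ in Proposition~\ref{prop:threshold}b) then produces covariates with $\omega$ arbitrarily small for which the second protocol puts all of $\cP$ into the kernel. The uniformity in $d$ also determines how many directions can be lost at a fixed level of the diagnostic, such as $0.95$.

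\begin{proposition}\label{prop:count}
Fix $w>0$. Let $\delta_{\max}(r)$ be the supremum of $\delta$ over all $S$, $M$, $M'$, all null-spaces $\cP\ni e$ and all $K\in\cK_r$ with $\omega<w$. With $L=-\log(1-r)$,
\[
\delta_{\max}(r)=(1+o(1))\,\frac{L}{2\log L}\qquad\text{as }r\to1 .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:count}. \end{proof}

\subsubsection*{Partial loss for second order penalties}

A direction can be poorly determined without lying exactly in the kernel. For $m=2$, the largest possible value of $\omega'$ has a closed form.

\begin{proposition}\label{prop:second}
Let $m=2$ and $0<r<1$, and put
\[
f_r(w)=1+\Big(\sqrt{r(1-w)}+\sqrt{(1-r)w}\Big)^2,\qquad 0\le w\le1-r.
\]
If $K\in\cK_r$ and $\omega\le1-r$, then $\omega'\le f_r(\omega)$. If $M\ge2$, every point $(w,f_r(w))$ is a limit of pairs $(\omega,\omega')$ of matrices in $\cK_r$ with no ties.
\end{proposition}
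\begin{proof} See Appendix~\ref{app:second}. \end{proof}

The bound rises from $1+r$ at $w=0$ to the maximal overlap $2$ at $w=1-r$.

\subsection{Practical recommendations and countermeasures}

\paragraph{Number of components.}
Suppose that the uncentered curves have $\omega<1$ with $M$ components. If $M'$ is chosen so that
\begin{equation}\label{eq:rule}
\nu_{M'+1}<(1-\omega)\,\nu_M ,
\end{equation}
then $\delta=0$, by Propositions~\ref{prop:threshold}a) and~\ref{prop:value}a). For the eigenvalues $\nu_j=\exp\{-(j-1)/2\}$ used in the simulations of \citet{SG}, five additional components suffice whenever $\omega\le0.95$. The rule is sharp: by Proposition~\ref{prop:threshold}b), at any ratio $r$ a direction can be lost with $\omega$ arbitrarily close to $1-r$. The same examples show that neither a fixed number of additional components nor a high proportion of explained variance guarantees $\delta=0$.

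\paragraph{Order of the penalty.}
If $r\le0.95$ and $\omega<1$, then $\omega^*_2(r)=2-r>\omega$. In this range at most one non-constant direction is lost, whatever the order of the penalty.

\paragraph{Order of the two steps.}
The additional loss can be avoided by pre-smoothing first and centering afterwards. The processed curves then span $C\cV$. A vector $u\in\cP_0$ is orthogonal to $C\cV$ if and only if it is orthogonal to $\cV$, so only the constant is lost when $\omega<1$. Moreover,
\[
\|u-C\Pi_{\cV}u\|=\|C(u-\Pi_{\cV}u)\|\le\|u-\Pi_{\cV}u\|,
\]
so the overlap is at most $1+\omega$, with no condition on $r$.

\section{Worked Example}\label{sec:example}

Let $\phi_0=e,\phi_1,\phi_2,\phi_3$ be orthonormal polynomials of degrees $0$ to $3$ on the grid, and let $\cP=\spn(\phi_0,\phi_1)$. Take $M=M'=2$ and
\[
X_i=\xi_{i1}(\phi_2+5\phi_0)+\xi_{i2}(\phi_1+5\phi_0)+\xi_{i3}\phi_3 ,
\]
where the scores are empirically uncorrelated with variances $10$, $1$ and $1.2$.

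The non-zero eigenvalues of $K$ are $143\pm\sqrt{19939}$ and $1.2$, or about $284.2$, $1.79$ and $1.2$. Hence $\nu_3/\nu_2\approx0.67$ and $\cV=\spn(\phi_2+5\phi_0,\ \phi_1+5\phi_0)$. Within $\spn(\phi_0,\phi_1,\phi_2)$, the normal to $\cV$ is $\phi_0-5\phi_1-5\phi_2$. This gives $\omega=26/51\approx0.51$. The uncentered model passes the diagnostic and has a unique estimate.

After centering, the FPCs are $\phi_2$, $\phi_3$ and $\phi_1$, with eigenvalues $10$, $1.2$ and $1$. The first two explain $92\%$ of the variance, and the linear function is discarded. Thus $\delta=1$ and $\omega'=2$, and any linear trend in $s$ can be added to the estimate. Before centering, the linear mode was retained because it varied together with the level of the curves. Centering removed that part of its variance and moved it below the cut.

\section{Conclusion and Discussion}

Curve-wise centering followed by FPC truncation can cost more than the constant function. Given the eigenvalue ratio $r$, Proposition~\ref{prop:profile} lists every possible loss profile, and Propositions~\ref{prop:threshold} to~\ref{prop:second} give sharp bounds for the kernel overlap. The diagnostic of \citet{SG}, computed on the processed curves, does register the loss. Our results say how much can have been lost by then, and how to prevent it.

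The proof also characterizes singular values in the setting of \citet{BT}, for displacement rank one and two real intervals. Suppose that $A$ and $B$ are real symmetric with spectra in $[\kappa^{-1},1]$ and that $AZ+ZB$ has rank one. The possible vectors of non-zero singular values of $Z$ are exactly the strictly decreasing positive vectors that satisfy \eqref{eq:adm} with the square-root factor omitted from $p_i$. This is shown at the end of Appendix~\ref{app:profile}.

The bounds are worst-case statements in which only $r$ is prescribed. The examples for the overlap have a dominant, nearly constant first component, and knowledge of the whole spectrum could give better bounds. Losing several directions from an overlap below one requires $r>0.95$ and $m\ge3$, so the case $d=1$ is the one most likely to matter in applications. We have not treated FPCs computed from a smoothed covariance. Nor have we treated the removal of several baseline functions from each curve, which leads to a Sylvester equation of higher rank.

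\appendix
\section{Proofs}

The largest eigenvalue of a symmetric matrix with positive entries is strictly increasing in the entries. Two consequences of \eqref{eq:R} will be used repeatedly.
\begin{enumerate}
\item[(F1)] Deleting entries from a vector in $\cA_r$ leaves a vector in $\cA_r$. Indeed, every factor in $p_i$ exceeds one, so the new matrix is entrywise at most a principal submatrix of the old one.
\item[(F2)] Multiplying a non-empty $\sigma$ by a number in $(0,1)$ strictly decreases $\varrho(\sigma)$. Only the square-root factors in the $p_i$ are affected.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:profile}}\label{app:profile}

For positive $\sigma_1,\dots,\sigma_n$ put $\Sigma=\diag(\sigma_i)$ and $\Gamma=[1/(\sigma_i+\sigma_j)]$. This is the Gram matrix of the functions $\exp(-\sigma_ix)$ on $(0,\infty)$, so it is positive definite exactly when the $\sigma_i$ are distinct. For $\sigma_1>\dots>\sigma_n$, the classical formula for the inverse of a Cauchy matrix \citep{Sch} reads
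\begin{equation}\label{eq:cauchy}
\Gamma^{-1}=J\Delta\Gamma\Delta J,\qquad
J=\diag\big((-1)^i\big),\qquad
\Delta=\diag\Big(2\sigma_i\prod_{j\ne i}\frac{\sigma_i+\sigma_j}{|\sigma_i-\sigma_j|}\Big).
\end{equation}
The following lemma is a weighted form of the scaling result of \citet{Bauer} for matrices whose inverse has a checkerboard sign pattern.

\begin{lemma}\label{lem:scale}
Let $\sigma_1>\dots>\sigma_n>0$ and $k>0$. Let $\Theta$ be a positive diagonal matrix, and put $\Omega=\Delta^{1/2}\Theta^{-1/4}$. There is a positive diagonal $D$ with
\[
k^{-1}I\preceq D\Gamma D\preceq\Theta
\]
if and only if $\|\Omega\Gamma\Omega\|^2\le k$.
\end{lemma}

\begin{proof}
Put $D_1=D\Theta^{-1/2}$ and $D_2=\Delta D^{-1}$, so that $D_1D_2=\Omega^2$. By \eqref{eq:cauchy}, the two inequalities are equivalent to $\|D_1\Gamma D_1\|\le1$ and $\|D_2\Gamma D_2\|\le k$. Each entry of $\Omega\Gamma\Omega$ is the geometric mean of the corresponding entries of these two matrices. Let $x$ be its positive unit eigenvector, with eigenvalue $\lambda=\|\Omega\Gamma\Omega\|$. If both inequalities hold, the Cauchy--Schwarz inequality gives
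\[
\lambda^2=(x\T\Omega\Gamma\Omega x)^2\le(x\T D_1\Gamma D_1x)(x\T D_2\Gamma D_2x)\le k .
\]
Conversely, choose $D$ so that $D_1=\lambda^{-1/2}\Omega$. Then $D_2=\lambda^{1/2}\Omega$, and the two norms are $1$ and $\lambda^2$.
\end{proof}

We apply the lemma with
\[
\Theta=(I-\Sigma)(I+\Sigma)^{-1}.
\]
For this choice $\Omega^2=\diag(2\sigma_ip_i)$, so $\Omega\Gamma\Omega=R(\sigma)$. In particular $R(\sigma)$ is positive definite, and $\varrho(\sigma)\le\tr R(\sigma)=\sum_ip_i$.

\begin{proof}[Proof of part a)]
We may assume that the profile is not empty.

\emph{Step 1: a Sylvester equation and a positivity constraint.}
Put $\tau=\sqrt r$ and scale $K$ so that $\nu_M=1/\tau$. Let the columns of $V$ and $W$ be orthonormal bases of $\cV$ and $\cW$, and put
\[
A=V\T KV,\qquad B=W\T KW,\qquad Z=V\T W .
\]
The non-zero singular values of $Z$ form the loss profile. We have $A\succeq\tau^{-1}I$. By Cauchy interlacing, the discarded eigenvalues of $K^c$ are at most $\nu_{M'+1}\le\tau$, so $0\preceq B\preceq\tau I$. The relations $KV=VA$ and $CKW=WB$ give
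\begin{equation}\label{eq:sylv}
AZ-ZB=(V\T e)(W\T Ke)\T .
\end{equation}
Also,
\begin{equation}\label{eq:pos}
B-Z\T AZ=(W-VZ)\T K(W-VZ)\succeq0 .
\end{equation}
It follows that $Z\T Z\preceq\tau^2I$, and hence $\sigma_1<1$.

\emph{Step 2: singular coordinates.}
Put $\hat A=I-2(I+A)^{-1}$ and $\hat B=2(I+B)^{-1}-I$. Both matrices are $\succeq\kappa^{-1}I$. By \eqref{eq:sylv},
\[
\hat AZ+Z\hat B=2(I+A)^{-1}(AZ-ZB)(I+B)^{-1}
\]
has rank at most one. Let $Z=U_1\Sigma U_2\T$ be a thin singular value decomposition, and put
\[
A_1=U_1\T\hat AU_1,\qquad B_1=U_2\T\hat BU_2,\qquad F=\tfrac12(A_1+B_1)\succeq\kappa^{-1}I .
\]
Then $A_1\Sigma+\Sigma B_1=ab\T$ for some $a,b\in\R^n$. Adding the transposed equation gives
\begin{equation}\label{eq:F}
F_{ij}=\frac{a_ib_j+a_jb_i}{2(\sigma_i+\sigma_j)} .
\end{equation}
In particular $a_ib_i>0$. Changing the sign of the $i$th columns of both $U_1$ and $U_2$ where necessary, we may assume that all $a_i$ and $b_i$ are positive.

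\emph{Step 3: $F\preceq\Theta$.}
We have $F=U_2\T(I+B)^{-1}U_2-U_1\T(I+A)^{-1}U_1$. Given $x\in\R^n$, put $y=(I+B)^{-1}U_2x$ and $\eta=U_2\T y$. Then
\begin{align*}
x\T U_2\T(I+B)^{-1}U_2x&=2y\T U_2x-y\T(I+B)y,\\
x\T U_1\T(I+A)^{-1}U_1x&\ge2(Zy)\T U_1x-(Zy)\T(I+A)Zy,
\end{align*}
where the second line follows by completing the square. Subtract, and use \eqref{eq:pos}, $Z\T U_1=U_2\Sigma$ and $\|y\|\ge\|\eta\|$. This gives
\[
x\T Fx\le2\eta\T(I-\Sigma)x-\eta\T(I-\Sigma^2)\eta
\le x\T(I-\Sigma)^2(I-\Sigma^2)^{-1}x=x\T\Theta x .
\]

\emph{Step 4: symmetrization.}
Put $D=\diag(\sqrt{a_ib_i})$, $E=\diag(\sqrt{a_i/b_i})$ and $G=D\Gamma D$. By \eqref{eq:F}, $F$ is the symmetric part of $EGE^{-1}$. If $Gx=\lambda x$ with $x\ne0$, then $y=Ex$ satisfies $y\T Fy=\lambda\,y\T y$, so $\lambda\ge\kappa^{-1}$. If $Gx=\lambda\Theta x$ with $x\ne0$, then $y=Ex$ satisfies $y\T Fy=\lambda\,y\T\Theta y$, because $E$ and $\Theta$ commute. By Step 3, $\lambda\le1$. Since $G$ is symmetric, we conclude that
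\[
\kappa^{-1}I\preceq D\Gamma D\preceq\Theta .
\]
Thus $\Gamma$ is positive definite and the $\sigma_i$ are distinct. Lemma~\ref{lem:scale} now gives \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of part b)]
It suffices to construct $K$ together with some unit vector $e$, since an orthogonal change of coordinates makes $e$ constant.

\emph{Step 1: a Stein equation.}
Write $\varrho=\varrho(\sigma)>1$ and $\tau=(\varrho^2-1)/(\varrho^2+1)$. Then $0<\tau\le\sqrt r$, and $\tau<\sqrt r$ if \eqref{eq:adm} is strict. By Lemma~\ref{lem:scale} there is a matrix $G=D\Gamma D$ with $\varrho^{-2}I\preceq G\preceq\Theta$. Put $T=2(I+G)^{-1}-I$. Inversion reverses the semi-definite order, so
\[
\Sigma\preceq T\preceq\tau I .
\]
The matrix $G\Sigma+\Sigma G$ has entries $D_{ii}D_{jj}$ and so has rank one. Hence
\begin{equation}\label{eq:stein}
\Sigma-T\Sigma T=2(I+G)^{-1}(G\Sigma+\Sigma G)(I+G)^{-1}
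\end{equation}
has rank one as well.

\emph{Step 2: a covariance on $\R^{2n}$.}
With $\Lambda=(I-\Sigma^2)^{1/2}$, define
\[
V=\begin{pmatrix}I\\0\end{pmatrix},\qquad
W=\begin{pmatrix}\Sigma\\\Lambda\end{pmatrix},\qquad
K_*=\begin{pmatrix}T^{-1}&0\\0&\Lambda^{-1}(T-\Sigma T^{-1}\Sigma)\Lambda^{-1}\end{pmatrix}.
\]
Both $V$ and $W$ have orthonormal columns, and $V\T W=\Sigma$. The upper block of $K_*$ is $\succeq\tau^{-1}I$. The lower block has its spectrum in $[0,\tau]$, because
\[
\Sigma T^{-1}\Sigma\preceq\Sigma\preceq T
\qquad\text{and}\qquad
T-\Sigma T^{-1}\Sigma\preceq\tau I-\tau\Sigma^2=\tau\Lambda^2 .
\]
Thus $K_*\succeq0$, and the columns of $V$ span its $n$ leading eigenvectors.

Put $\Psi=K_*W-WT$. Since $W\T K_*W=T$, we have $W\T\Psi=0$. By \eqref{eq:stein}, $V\T\Psi=T^{-1}(\Sigma-T\Sigma T)$ has rank one. The square matrix $(V\ W)$ is invertible, so $\Psi$ has rank one. Let $e$ be a unit vector spanning its range. Then $W\T e=0$ and $CK_*W=WT$.

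The columns of $W$ therefore span an invariant subspace of $K_*^c$, with eigenvalues at most $\tau$. The matrix $K_*^c$ has $2n-1$ eigenvalues, and by interlacing its $n-1$ largest are at least $1/\tau$. These must be the remaining ones.

\emph{Step 3: padding.}
Let $K$ be the direct sum of $K_*$ and a diagonal matrix with
\begin{itemize}
\item $M-n$ entries equal to $1/\tau$,
\item $M'-M+1$ entries equal to $r/\tau$, and
\item $S-M'-1-n$ entries equal to $0$.
\end{itemize}
The new coordinates are orthogonal to $e$, so centering does not affect them. Note that $\tau\le r/\tau<1/\tau$.

The matrix $K$ has exactly $M$ eigenvalues that are at least $1/\tau$, and $\nu_{M+1}=\dots=\nu_{M'+1}=r/\tau$. Hence $K\in\cK_r$, and $\cV$ is spanned by the columns of $V$ and the first group of new coordinates. The matrix $K^c$ has $M-1$ eigenvalues that are at least $1/\tau$. With the second group, these give $M'$ leading components. Hence $\cW$ is spanned by the columns of $W$ and the third group, and the loss profile is $\sigma$. If $\tau<\sqrt r$, then $\tau<r/\tau$ and there are no ties.
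\end{proof}

The statement on Sylvester equations in the discussion is the case $\Theta=I$. For necessity, apply Steps 2 and 4 of part a) with $A$ and $B$ in place of $\hat A$ and $\hat B$; the bounds $\kappa^{-1}I\preceq F\preceq I$ then hold by assumption. For sufficiency, take $Z=\Sigma$ and $A=B=D\Gamma D$ from Lemma~\ref{lem:scale}.

\subsection{Proof of Proposition \ref{prop:threshold}}\label{app:threshold}

The construction above does not control the contribution of $e$ to $\omega$. The next lemma makes this contribution small without changing $r$.

\begin{lemma}\label{lem:level}
Let $M\ge2$. Let $K_0$ be a covariance on $\R^{S-1}$, with a unit vector $e_1$ in the role of $e$ and with $M-1$ and $M'-1$ retained components. Suppose that $K_0\in\cK_r$ with no ties, and denote its two spaces by $\cV_0$ and $\cW_0$. On $\R^S=\spn(e_0)\oplus\R^{S-1}$, with $\|e_0\|=1$, put
\[
K=h\,e_0e_0\T\oplus K_0,\qquad e=\cos\varphi\;e_0+\sin\varphi\;e_1,
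\]
where $0<\varphi<\pi/2$ is fixed. For all large $h$, $K\in\cK_r$ with no ties, $\cV=\spn(e_0)\oplus\cV_0$ and $\|(I-\Pi_{\cV})e\|\le\sin\varphi$. As $h\to\infty$, $\Pi_{\cW}\to\Pi_{\cW_0}$ and the proportion of explained variance tends to one in both protocols.
\end{lemma}

\begin{proof}
The statements on the uncentered covariance are immediate for $h>\|K_0\|$. Put $e_2=-\sin\varphi\;e_0+\cos\varphi\;e_1$. Then $e^\perp=\spn(e_2)\oplus(\R^{S-1}\cap e_1^\perp)$, and in this decomposition
\[
K^c=\begin{pmatrix}h\sin^2\varphi+c&g\T\\ g&K_0^c\end{pmatrix},
\]
where $c$ and $g$ do not depend on $h$. Block inversion gives
\[
(I+K^c)^{-1}\longrightarrow0\oplus(I+K_0^c)^{-1}.
\]
The $S-M'-1$ largest eigenvalues of the limit are separated from the others, because $K_0$ has no ties, and their spectral subspace is $\cW_0$. Hence there is no tie for large $h$, and $\Pi_{\cW}\to\Pi_{\cW_0}$. The largest eigenvalue of $K^c$ tends to infinity while the others stay bounded.
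\end{proof}

\begin{proof}[Proof of the proposition]
a) Choose $\cU\subset\cP_0\cap\cW$ of dimension $d$. By Ky Fan's maximum principle, applied to $\Pi_{\cW}\Pi_{\cV}\Pi_{\cW}$,
\[
\omega\ge\tr\{\Pi_{\cU}(I-\Pi_{\cV})\}\ge d-\sum_{i\le\min(d,n)}\sigma_i^2 .
\]
The entries in this sum form a vector in $\cA_r$, by Proposition~\ref{prop:profile}a) and (F1). Hence $\omega\ge\omega^*_d(r)$.

b) Since $(\sqrt r)\in\cA_r$, the infimum defining $\omega^*_d(r)$ may be restricted to non-empty vectors. By (F2), there is a $\sigma$ of length $1\le n\le d$ with $\varrho(\sigma)^2<\kappa$ and
\[
d-\sum_i\sigma_i^2\le\omega^*_d(r)+\eps/3 .
\]
We have $n\le M-1$ and $n\le S-M'-1$. So we may let $K_0$ be the matrix constructed in Proposition~\ref{prop:profile}b) for the parameters $S-1$, $M-1$ and $M'-1$.

The space $\cW_0$ has dimension at least $d$. Let $\cU_1\subset\cW_0$ be a $d$-dimensional subspace containing the columns of $W$. Then $\tr(\Pi_{\cU_1}\Pi_{\cV_0})=\sum_i\sigma_i^2$. The first group of padding coordinates has $M-1-n\ge m-1-d$ members. Let $\cU_2$ be the span of $m-1-d$ of them.

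Apply Lemma~\ref{lem:level} with $\sin^2\varphi\le\eps/3$. The space $\cU_2$ lies in $\cV\cap e^\perp$ and consists of eigenvectors of $K^c$ with eigenvalue $1/\tau$. The discarded eigenvalues of $K^c$ have limits at most $\tau$, so $\cU_2\perp\cW$ for large $h$. For such $h$, put
\[
\cP=\spn(e)\oplus\Pi_{\cW}\cU_1\oplus\cU_2 .
\]
The subspaces $\Pi_{\cW}\cU_1$ converge to $\cU_1$. Thus, for large $h$, we have $\dim\cP=m$, $\delta=d$ and
\[
\omega\le\sin^2\varphi+d-\sum_i\sigma_i^2+\eps/3\le\omega^*_d(r)+\eps .
\]
The claim on explained variance follows from the lemma. Finally, an orthogonal transformation of $\R^S$ maps $e$ to the constant vector and this $\cP$ to the prescribed null-space.
\end{proof}

\subsection{Proof of Proposition \ref{prop:value}}\label{app:value}

\begin{proof}[Proof of part a)]
A vector of length one belongs to $\cA_r$ exactly when $\sigma_1\le\sqrt r$. This settles $d=1$ and gives $\omega^*_d(r)\le d-r$ for every $d$. It remains to show that $\sum_i\sigma_i^2\le r$ for non-empty $\sigma\in\cA_r$ when $r\le0.95$. In that case $\kappa\le4/(1-r)\le80$.

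Put $\ell=\artanh\sqrt r=\frac12\log\kappa$ and $x=\sum_{j\ge2}\artanh(\sigma_j/\sigma_1)$. By \eqref{eq:budget}, $0<\sigma_1\le\tanh(\ell-2x)$. Since $y\le\artanh y$ on $[0,1)$,
\[
\sum_i\sigma_i^2\le(1+x^2)\tanh^2(\ell-2x).
\]
For $y\ge0$ we have $\exp(y)-1\ge y+y^2/2+y^3/6\ge(1/2+2/\sqrt6)\,y^2\ge\frac54y^2$. Therefore
\begin{align*}
\log\frac{r}{\tanh^2(\ell-2x)}
&=\int_{\ell-2x}^{\ell}\frac{4\,dy}{\sinh2y}
\ge\int_{\ell-2x}^{\ell}8\exp(-2y)\,dy\\
&=\frac4\kappa\{\exp(4x)-1\}\ge\frac{80}{\kappa}\,x^2\ge\log(1+x^2).
\end{align*}
The last two displays give $\sum_i\sigma_i^2\le r$.
\end{proof}

For part b) we need an inequality for real nodes. The weights in its proof are the spectral weights of a persymmetric Jacobi matrix; see \citet{dBG}.

\begin{lemma}\label{lem:jacobi}
For distinct positive numbers $z_1,\dots,z_n$, put
\[
\Phi(z)=\sum_{i=1}^n\Big(z_i\prod_{j\ne i}|z_i^2-z_j^2|\Big)^{-1}.
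\]
Then $\sum_iz_i^2\ge(2n-1)\,\Phi(z)^{-2/(2n-1)}$. If $z_i=2b\cos\{\pi i/(2n+1)\}$ with $b>0$, then $\Phi(z)=b^{-(2n-1)}$ and $\sum_iz_i^2=(2n-1)b^2$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_{2n}$ be the numbers $\pm z_i$, and let $\chi(y)=\prod_i(y-y_i)$. Then $\Phi(z)=\sum_i1/|\chi'(y_i)|$. Consider a symmetric tridiagonal matrix $H$ with eigenvalues $y_i$, unit eigenvectors $v_i$ and positive off-diagonal entries $b_1,\dots,b_{2n-1}$. Write $\pi_H=\prod_jb_j$. By Cramer's rule, the $(1,2n)$ entry of $(yI-H)^{-1}$ is $\pi_H/\chi(y)$. Taking residues gives
\begin{equation}\label{eq:res}
v_i(1)\,v_i(2n)=\pi_H/\chi'(y_i).
\end{equation}
The Lanczos process applied to $\diag(y_i)$ produces such an $H$ with any prescribed positive values of $v_i(1)^2$ that sum to one. Choose $v_i(1)^2=1/\{\Phi(z)|\chi'(y_i)|\}$. Then \eqref{eq:res} gives
\[
1=\sum_iv_i(2n)^2=\pi_H^2\,\Phi(z)^2 .
\]
By the inequality of arithmetic and geometric means,
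\[
2\sum_iz_i^2=\tr H^2\ge2\sum_jb_j^2\ge2(2n-1)\,\Phi(z)^{-2/(2n-1)} .
\]
For the second statement, take $H$ with zero diagonal and all $b_j=b$. Its eigenvalues are the stated $\pm z_i$, and $|v_i(1)|=|v_i(2n)|$ by symmetry. Summing the absolute values in \eqref{eq:res} gives $b^{2n-1}\Phi(z)=1$. Also $\tr H^2=2(2n-1)b^2$.
\end{proof}

\begin{proof}[Proof of part b)]
For a vector $\sigma$ of length $n$, put $z_i=(1-\sigma_i^2)^{1/2}$. Then
\[
p_i=\frac{(1+\sigma_i)\prod_{j\ne i}(\sigma_i+\sigma_j)^2}{z_i\prod_{j\ne i}|z_i^2-z_j^2|} .
\]
Suppose that all $\sigma_i\ge c$, where $0<c<1$. The numerator then lies between $(2c)^{2n-1}$ and $2^{2n-1}$. Moreover $R_{ij}\ge c\sqrt{p_ip_j}$, so $c\sum_ip_i\le\varrho(\sigma)\le\sum_ip_i$. Hence
\begin{equation}\label{eq:sandwich}
(2c^2)^{2n-1}\,\Phi(z)\le\varrho(\sigma)\le2^{2n-1}\,\Phi(z).
\end{equation}

For the upper bound, take $n=d$ and the cosine nodes of Lemma~\ref{lem:jacobi} with $b=2\sqrt q$. They lie in $(0,1)$, so after reordering they define a vector $\sigma$. By \eqref{eq:sandwich}, $\varrho(\sigma)\le q^{-(2d-1)/2}=\sqrt\kappa$. Thus $\sigma\in\cA_r$, and
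\[
\omega^*_d(r)\le\sum_iz_i^2=4(2d-1)q .
\]

For the lower bound, take $\sigma\in\cA_r$ of length at most $d$ and append zeros to reach length $d$. We must bound $\sum_{i\le d}z_i^2$ from below, and we may assume that it is at most $4(2d-1)q$. Then at most $4(2d-1)\sqrt q$ indices have $z_i^2>\sqrt q$. Delete these indices, which include those of the appended zeros. The number $n$ of remaining entries satisfies
\[
2n-1\ge(2d-1)(1-8\sqrt q)>0 .
\]
By (F1) the remaining vector lies in $\cA_r$, and \eqref{eq:sandwich} applies to it with $c^2=1-\sqrt q$. Lemma~\ref{lem:jacobi} gives
\[
\sum_{i\le d}z_i^2\ge4c^4(2n-1)\,\kappa^{-1/(2n-1)}
\ge4(1-\sqrt q)^2(1-8\sqrt q)(2d-1)\,q^{1/(1-8\sqrt q)} .
\]
Finally, $(1-\sqrt q)^2(1-8\sqrt q)\ge1-10\sqrt q$. The uniform asymptotic formula follows because $\sqrt q\,\log q\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}\label{app:count}

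\begin{proof}
Fix $\gamma>0$ and put $d=\lceil\gamma L/(2\log L)\rceil$. Since $\log\kappa=L+O(1)$, we have $q=L^{-1/\gamma+o(1)}\to0$. Proposition~\ref{prop:value}b) gives
\[
\omega^*_d(r)=L^{1-1/\gamma+o(1)} .
\]
If $\gamma<1$, this tends to zero, and Proposition~\ref{prop:threshold}b) shows that $\delta_{\max}(r)\ge d$ for $r$ near one. If $\gamma>1$, it tends to infinity, and Proposition~\ref{prop:threshold}a) shows that $\delta_{\max}(r)<d$ for $r$ near one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:second}}\label{app:second}

\begin{proof}
Let $u$ be a unit vector spanning $\cP_0$. Its angle with $\cV$ is at most $\arcsin\sqrt\omega$. Since $\sigma_1\le\sqrt r$, every line in $\cV$ makes an angle of at least $\arccos\sqrt r$ with every line in $\cW$. By the triangle inequality for angles between lines, the angle between $u$ and $\cW$ is at least $\arccos\sqrt r-\arcsin\sqrt\omega$. This difference is non-negative for $\omega\le1-r$. Therefore
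\[
\omega'=1+\|\Pi_{\cW}u\|^2\le1+\cos^2\big(\arccos\sqrt r-\arcsin\sqrt\omega\big)=f_r(\omega).
\]

For sharpness, fix $w\in[0,1-r]$ and $0<\sigma_1<\sqrt r$. Let $K_0$ be the matrix constructed in Proposition~\ref{prop:profile}b) for the profile $(\sigma_1)$ and the parameters $S-1$, $M-1$ and $M'-1$. Here $V$ and $W$ are unit vectors in a plane, at angle $\arccos\sigma_1$. Let $u_0$ be the unit vector on the arc between them at angle $\arcsin\sqrt w$ from $V$. The padding coordinates are orthogonal to this plane, so
\[
\|(I-\Pi_{\cV_0})u_0\|^2=w,\qquad
\|\Pi_{\cW_0}u_0\|^2=\cos^2\big(\arccos\sigma_1-\arcsin\sqrt w\big).
\]
Apply Lemma~\ref{lem:level}, and take $\cP=\spn(e,u)$ with $u=Cu_0/\|Cu_0\|$. Since $|e\T u_0|\le\sin\varphi$, we have $u\to u_0$ as $\varphi\to0$. Let first $h\to\infty$, then $\varphi\to0$, and then $\sigma_1\to\sqrt r$. In this limit $(\omega,\omega')\to(w,f_r(w))$. As before, an orthogonal transformation gives the prescribed $e$ and $\cP$.
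\end{proof}

\end{document}
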